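# Feeding Back Predictions for Sequence Labelling: When Local Training Is Globally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study window classifiers which receive their own predictions for neighbouring sites, as in the recurrent network of Guermeur and Gallinari. The classifiers are retrained at each epoch, and we assume that they minimize the expected cross-entropy, exactly or up to a stated error. We first show that, for any data distribution, their outputs followed by one local read-out asymptotically match the likelihood of every chain conditional random field with window features and bounded odds ratios. The rate does not depend on the sequence length. We then characterize consistency for hidden Markov fields with at least three classes. Exact training converges to the Bayes predictor for all fields on a graph if and only if each window contains the sites adjacent to its centre or lying on a cycle with it.

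## 1 Introduction

Predicting the secondary structure of a protein means labelling each residue as helix, strand or coil. A label may depend on distant residues, whereas the classical predictors read a short window. Qian and Sejnowski [2] therefore passed the outputs of one network to a second one. Guermeur and Gallinari [1] closed the loop: their network reads the current predictions on both sides of a residue, overwrites the central one, and sweeps the sequence repeatedly. The same principle is now known as stacked sequential learning [3] or auto-context [4]. Nothing in its training rewards an output for being useful to other sites. It is thus unclear how much long-range information it recovers.

This paper answers that question at the population level. The scheme is defined in §2. In §3, we prove an inequality which turns the advantage of a global model into an improvement that a window can make. In §4, we derive a distribution-free comparison with conditional random fields, a necessary and sufficient condition for consistency on hidden Markov fields, and the exact range of the sweeps of [1] on hidden Markov chains with positive transitions.

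## 2 The Feedback Architecture

### 2.1 Modules and Schedules

Let $u=(u_1,\dots,u_n)$ be the residues and $Y\in\{1,\dots,Q\}^n$ their labels, with joint law $P$ and $n\ge2$. Residues may take values in any standard Borel space. A *predictor* $q$ assigns to each site $i$ a probability vector $q_i$, which is a measurable function of $u$. The Bayes predictor is $\gamma_i=P(Y_i=\cdot\mid u)$.

Each site has a window $W_i\ni i$, and $w=\max_i|W_i|$. The windows have *radius* $h$ when $W_i=\{j:|i-j|\le h\}$. A *module* at site $i$ maps $(u_j,q_j)_{j\in W_i}$ to a probability vector.

Initially, $q_i^0$ is the prior law of $Y_i$. An epoch turns $q^t$ into $q^{t+1}$ by applying a module at each site, under one of two schedules:

- **Simultaneous:** all modules read $q^t$.
- **In place:** the sites are visited from left to right, and each output immediately replaces the previous one. This is the schedule of [1], where $h=8$ and $Q=3$.

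No earlier output is stored.

### 2.2 Training

The loss of a predictor and its excess over the Bayes loss are

$$\ell(q)=-\frac1n\sum_iE\log q_i(Y_i),\qquad e(q)=\ell(q)-\ell(\gamma)=\frac1n\sum_iE\,\mathrm{KL}(\gamma_i\|q_i).$$

We consider only predictors with finite loss. New modules are trained at each epoch, and they may depend on the site. The best one, which we call *ideal*, is

$$q_i'=P\big(Y_i=\cdot\mid (u_j,q_j)_{j\in W_i}\big).\tag{1}$$

Since $q_i$ is one of its inputs, it lowers the loss of site $i$ by exactly $E\,\mathrm{KL}(q_i'\|q_i)$.

Let $\delta(q)\ge0$ be the decrease of $\ell$ produced by one simultaneous epoch of ideal modules. It is the most that one more window classifier could gain. We describe imperfect training by

$$\ell(q^{t+1})\le\ell(q^t)-\delta(q^t)+\varepsilon\quad\text{for all }t.\tag{Hyp. 1}$$

For a model $p(y|u)$ of the whole label sequence, we put

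$$\Lambda(p)=-\frac1nE\log p(Y|u),\qquad \Delta(p)=\Lambda(p)-\Lambda(P)=\frac1nE\,\mathrm{KL}\big(P(\cdot|u)\,\|\,p(\cdot|u)\big).$$

### 2.3 Earlier Results

Tu and Bai [4] proved that the training loss of such a cascade does not increase, which leaves its limit undetermined. Cohen and Carvalho [3] found experimentally that stacking often outperforms conditional random fields (CRFs) [5].

The closest theorems concern agents who all predict *the same* label. When their signals are conditionally independent, agreement implies that their information has been pooled. This was shown by Mossel, Sly and Tamuz [6], and quantitatively, for a public history of announcements, by Kong and Schoenebeck [7]. Kearns, Roth and Ryu [8] give distribution-free guarantees for regressors which pass predictions of one label along a network (see also [9]). Like them, we argue that a small gain certifies a good predictor. Here, however, each site has its own label and there is no consensus to reach. We know of no earlier theorem identifying the limit of training in this setting.

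## 3 A Statistical Corrector

A *block forest* is a family of sets of sites, each of size at least two, such that the bipartite incidence graph of sites and blocks has no cycle. A *local field* is a CRF

$$p(y|u)\propto\prod_i\varphi_i(y_i;u)\prod_B\psi_B(y_B;u)\tag{2}$$

with positive factors, whose blocks form a forest and satisfy $B\subset W_i$ whenever $i\in B$. The factor $\varphi_i$ may be any function of the residues in $W_i$. The factor $\psi_B$ may be any function of those in $\bigcap_{i\in B}W_i$.

A *chain field* is a local field with blocks $\{i,i+1\}$. Its *odds ratios* are the numbers $\psi_B(b,c)\psi_B(b',c')/(\psi_B(b,c')\psi_B(b',c))$. All bounds on factors below are uniform in $B$ and $u$.

A *rescaling* of $\psi_B$ is a law proportional to $\psi_B(y_B)\prod_{i\in B}a_i(y_i)$, where the $a_i$ are probability vectors. We need the following classical fact.

**Scaling property:** *the map from $(a_i)_{i\in B}$ to the marginals of the rescaling is a homeomorphism of the product of simplices. It preserves supports, and is a diffeomorphism once the supports are fixed.*

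Indeed, the mean map of a minimal exponential family on a finite set is a diffeomorphism onto the interior of the convex hull of its statistics [10, §3.5]. Applied to each product of supports, this gives a continuous bijection of a compact set. Compactness also makes the inverse jointly continuous in $\psi_B$ and the marginals.

Given $q$, let $\pi_B$ be the rescaling with marginals $(q_i)_{i\in B}$, and let $a_{B,i}$ be its scaling vectors. For $L\ge1$, define

$$m_{B,i}(y_i)=\sum_{y_{B\setminus i}}\psi_B(y_B)\prod_{j\in B\setminus i}a_{B,j}(y_j),\qquad r_i=\varphi_i\prod_{B\ni i}m_{B,i},\qquad q_i^+\propto q_i\,(r_i/q_i)^{1/L},\tag{3}$$

where $q_i^+$ has the same support as $q_i$. This *corrector* reads only the window, so it is a module. We also define, on $S=\prod_i\operatorname{supp}q_i$,

$$\nu_q(y)=\prod_iq_i(y_i)\prod_B\frac{\pi_B(y_B)}{\prod_{i\in B}q_i(y_i)}.\tag{4}$$

Root each tree of the forest at a site. Then $\nu_q$ draws each root $i$ from $q_i$, and each block from $\pi_B$ given its site nearest to the root. It is therefore a probability law with marginals $q_i$ and $\pi_B$.

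**Lemma:** *take $L=\sqrt R$ if $p$ is a chain field with odds ratios at most $R$. Alternatively, take $L=2wM$ if $p$ is a local field in which changing one label changes each $\psi_B$ by a factor at most $M$. Then, for all $u$, $q$ and $y\in S$,*

$$\frac{p(y|u)}{\nu_q(y)}\le\prod_i\left(\frac{q_i^+(y_i)}{q_i(y_i)}\right)^{L}.\tag{5}$$

The proof is in Appendix A. Since (5) is pointwise, it can be integrated under any $P$. When $\Lambda(p)<\infty$, this gives

$$\Lambda(\nu_q)\le\Lambda(p)+L\big(\ell(q)-\ell(q^+)\big)\le\Lambda(p)+L\,\delta(q).\tag{6}$$

Several ingredients are known. Welling and Teh [11] perform inference in a given model by descending the Bethe free energy as a function of the site marginals. Formula (3) is a mirror descent step for this energy, and its analysis uses relative smoothness [12]. Inequality (5) is of reverse hypercontractive type [13]. Deriving entropy inequalities from variance bounds that hold under all external fields is the idea of entropic independence [14]. In the present work, the corrector serves only as a competitor: the learner is never given $p$.

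## 4 Optimality of the Feedback

### 4.1 Comparison with Conditional Random Fields

To compare a predictor with a sequence model, we add a *read-out*:

$$\rho_q(y|u)=q_1(y_1)\prod_{i<n}P\big(Y_{i+1}=y_{i+1}\mid Y_i=y_i,\ (u_j)_{j\in W_i},\ q_i,\ q_{i+1}\big).$$

Each factor is one more ideal local classifier. There is no global normalization, and $\rho_q$ does not depend on any field $p$.

**Theorem 1:** *let $P$ be arbitrary, and let $p$ be any chain field with odds ratios at most $R$.*

*(a) Every predictor satisfies*

$$\Lambda(\rho_q)\le\Lambda(p)+\sqrt R\,\delta(q),\qquad e(q)\le\sqrt R\,\Delta(p)+R\,\delta(q).$$

*(b) For the simultaneous schedule, under (Hyp. 1),*

$$\frac1T\sum_{t<T}\Lambda(\rho_{q^t})\le\Lambda(p)+\sqrt R\Big(\frac{\log Q}{T}+\varepsilon\Big),$$

$$e(q^T)\le\Big(1-\frac1R\Big)^T\log Q+\sqrt R\,\Delta(p)+R\,\varepsilon.$$

*(c) For the in-place schedule with ideal modules,*

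$$\frac1T\sum_{t<T}\Lambda(\rho_{q^t})\le\Lambda(p)+\sqrt R\,\frac{\log Q}{T}+23R^2\sqrt{\frac{\log Q}{T}}.$$

The proof is in Appendix B. The bounds involve neither $n$ nor the size of the factors $\varphi_i$, and one run competes with all these fields at once. By (a), a predictor which no window can improve has a read-out at least as good as all of them, however it was obtained.

The proof of (b) needs only $\ell(q^{t+1})\le\ell((q^t)^+)+\varepsilon$. The trained modules thus have to compete with the single map (3), which is continuous in $q$ when $R>1$.

The constants of the second inequality in (a) are essentially optimal, as Appendix B also shows.

**Proposition:** *take $Q=2$ and windows of radius $h\ge1$. Suppose that $e(q)\le A_1\Delta(p)+A_2\delta(q)$ for all $n$, $P$, $q$ and all chain fields with odds ratios at most $R$. Then $A_1\ge\sqrt R$ and $A_2\ge c_hR$, where $c_h>0$ depends only on $h$.*

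### 4.2 Which Dependencies Can Be Recovered

Let $G$ be a graph on the sites. We call $P$ a *hidden Markov field on $G$* when the following holds.

*The law of $Y$ is a product of non-negative functions of the cliques of $G$. Given $Y$, the residues are independent, and the law of $u_i$ depends only on $i$ and $Y_i$.* (Hyp. 2)

Forbidden configurations are allowed, and no decay of correlations is assumed.

**Theorem 2:** *let $Q\ge3$, and use ideal modules with either schedule. The following statements are equivalent.*

*(i) $e(q^t)\to0$ for every hidden Markov field on $G$.*

*(ii) Each window $W_i$ contains every site which is adjacent to $i$ in $G$ or lies on a simple cycle through $i$.*

*When (ii) holds, the following bounds are valid for every such field, every site $j$ and every $Q\ge2$. Any predictor satisfies*

$$E\,\mathrm{KL}(\gamma_j\|q_j)\le n\Big(2w\,\delta(q)+5\sqrt{wQ\,\delta(q)}\Big).\tag{7}$$

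*The simultaneous schedule gives $E\,\mathrm{KL}(\gamma_j\|q_j^T)\le6n\sqrt{wQ\log Q/T}$. The in-place schedule brings this quantity below $\alpha$ in a number of epochs polynomial in $n$, $Q$ and $1/\alpha$, uniformly over the fields.*

The proof is in Appendix C. The agreement theorem of [6] corresponds to the special case of (7) where all labels are equal and $\delta(q)=0$.

### 4.3 The Range of the In-Place Schedule

With windows of radius $h$, the output at site $i$ after $t$ sweeps cannot depend on residues beyond $i+th$, whatever the modules. On a chain, ideal training extracts everything within this limit.

**Theorem 3:** *let $P$ be a first-order hidden Markov chain, possibly inhomogeneous, with positive transition probabilities. With windows of radius $h\ge1$, ideal modules and the in-place schedule,*

$$q_i^t=P\big(Y_i=\cdot\mid u_1,\dots,u_{\min(n,\,i+th)}\big)\quad\text{almost surely, for all }t\ge1.$$

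*In particular, $q^t=\gamma$ after $\lceil(n-1)/h\rceil$ epochs.*

The proof is in Appendix D.

### 4.4 Discussion

Theorem 2 shows that the obstacle to consistency is a cycle which leaves a window. On a first-order chain, windows of three residues capture dependencies of any range. If one contact between sites $i$ and $j$ is added, as in a β-hairpin, a guarantee for all fields requires the sites from $i$ to $j$ to see one another. This agrees with the weaker results for strands in [1], although it does not establish their cause.

The theorem also suggests a remedy. The graph of a second-order chain is 2-connected, so (ii) requires windows covering the whole sequence. The pairs $(Y_{i-1},Y_i)$, however, form a first-order chain with forbidden transitions. Modules which predict these pairs are consistent with windows of three residues. Enlarging the outputs can thus succeed where every fixed enlargement of the window fails.

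We have not analysed back-propagation or the number of training sequences, which enter only through $\varepsilon$ or $\delta$. The network of [1] also shares its weights across epochs. Theorem 1(a) and (7) apply to its outputs, but our convergence rates assume retraining.

## 5 Conclusion

Ideal local training with output feedback competes with all chain fields of bounded odds ratios, without any assumption on the data. For hidden Markov fields with at least three classes, it is consistent for all parameters exactly when the edges and cycles of the graph fit inside the windows. The corresponding necessary condition for two classes, and the optimal rates in Theorem 2, are left open.

## Appendix A: Proof of the lemma in section 3

We fix $u$ and argue in three steps.

**1) A variance bound.** Under any rescaling of $\psi_B$, and for any functions $f_i(y_i)$,

$$\sum_{i\in B}\operatorname{Var}f_i\le L_B\operatorname{Var}\sum_{i\in B}f_i.\tag{8}$$

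For a pair with odds ratios at most $R$, we may take $L_B=1/(1-\theta)$, where $\theta=(\sqrt R-1)/(\sqrt R+1)$ is Birkhoff's coefficient [15]. In the second case of the lemma, we may take $L_B=|B|M$.

• Consider a pair. If $R=1$, its labels are independent. Otherwise, any two conditional laws of one label given the other have a likelihood ratio in some interval $[c,Rc]$. By convexity, their total variation distance is at most

$$\frac{(1-c)(Rc-1)}{(R-1)c}=\frac{R+1-Rc-1/c}{R-1}\le\theta.$$

Both conditional expectation operators therefore multiply the oscillation $\operatorname{osc}f=\max f-\min f$ by at most $\theta$. They are adjoint, and their product has eigenvalues at most $\theta^2$ on centred functions. Hence

$$|\operatorname{Cov}(f_i,f_j)|\le\theta\sqrt{\operatorname{Var}f_i\operatorname{Var}f_j},\tag{9}$$

which gives (8).

• Consider a general block. Given the other labels $z$, the law of $y_i$ has a density with respect to $a_i$ lying in some interval $[c(z),Mc(z)]$. Using $\operatorname{Var}f=\min_xE(f-x)^2$, we get

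$$\operatorname{Var}f_i\le M\,E[c(z)]\operatorname{Var}_{a_i}f_i\le M\,E\operatorname{Var}(f_i|z)\le M\operatorname{Var}\sum_jf_j.$$

Summing over $i$ gives (8).

In both cases,

$$1+\sum_{B\ni i}(L_B-1)\le L.\tag{10}$$

For a chain, this holds because $1+2\theta/(1-\theta)=\sqrt R$. In general, the blocks through $i$ lie in $W_i$ and meet only at $i$, so $\sum_{B\ni i}|B|\le2(w-1)$.

**2) From variances to divergences.** Let $s_i$ have the same support as $q_i$ for all $i$. Put $d=s-q$ and $s(t)=q+td$. Let $\pi(t)$ be the rescaling of $\psi_B$ with marginals $s(t)$, and let $a_i(t)$ be its scaling vectors. Set

$$g_i=\frac{d}{dt}\log a_i(t),\qquad H=\sum_{i\in B}g_i(y_i),\qquad I=\sum_{i\in B}\sum_b\frac{d_i(b)^2}{s_i(t)(b)}.$$

Differentiating the mean of $F=\sum_if_i(y_i)$ under $\pi(t)$ gives

$$\operatorname{Cov}(F,H)=\sum_i\langle f_i,d_i\rangle.\tag{11}$$

Let $V=\sum_i\operatorname{Var}g_i$. By (11) and the Cauchy-Schwarz inequality, $\operatorname{Var}H\le\sqrt{VI}$. Together with (8), this yields

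$$\sqrt V\le L_B\sqrt I,\qquad\operatorname{Var}H\le L_BI.\tag{12}$$

By (11), the derivative of $\mathrm{KL}(\pi(t)\|\pi(0))$ is $\sum_i\langle\log(a_i(t)/a_i(0)),d_i\rangle$, and its second derivative is $\operatorname{Var}H$. The second derivative of $\sum_i\mathrm{KL}(s_i(t)\|q_i)$ is $I$. Both functions vanish at $0$ with their first derivatives. Writing $\pi_B^s=\pi(1)$, we obtain

$$\mathrm{KL}(\pi_B^s\|\pi_B)\le L_B\sum_{i\in B}\mathrm{KL}(s_i\|q_i).$$

Formulas (4) and (10) now give

$$\mathrm{KL}(\nu_s\|\nu_q)=\sum_i\mathrm{KL}(s_i\|q_i)+\sum_B\Big[\mathrm{KL}(\pi_B^s\|\pi_B)-\sum_{i\in B}\mathrm{KL}(s_i\|q_i)\Big]\le L\sum_i\mathrm{KL}(s_i\|q_i).\tag{13}$$

**3) The pointwise inequality.** Put $f_i=r_i/q_i$. Since $q_i\propto a_{B,i}m_{B,i}$, formulas (2) to (4) show that $p\propto\nu_q\prod_if_i$ on $S$. As $p(S)\le1$,

$$\frac{p(y)}{\nu_q(y)}\le\frac{\prod_if_i(y_i)}{E_{\nu_q}\prod_if_i}.$$

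Take $s=q^+$, so that $s_i=q_if_i^{1/L}/Z_i$ with normalizing constants $Z_i$. Jensen's inequality under $\nu_s$, followed by (13), gives

$$\log E_{\nu_q}\prod_if_i\ge\sum_i\langle s_i,\log f_i\rangle-\mathrm{KL}(\nu_s\|\nu_q)\ge\sum_i\big[\langle s_i,\log f_i\rangle-L\,\mathrm{KL}(s_i\|q_i)\big]=L\sum_i\log Z_i.$$

The last two displays imply (5). ∎

## Appendix B: Proofs of the results in section 4.1

We may assume $\Lambda(p)<\infty$.

**1) On a chain, $e(q)\le\sqrt R\,\Delta(\nu_q)$.** Fix $u$. Every rescaling of $p$, viewed as one block containing all sites, is a Markov chain whose consecutive pairs satisfy (9). Functions of $y_i$ and $y_j$ thus have correlation at most $\theta^{|i-j|}$, and

$$\operatorname{Var}\sum_if_i\le\frac{1+\theta}{1-\theta}\sum_i\operatorname{Var}f_i=\sqrt R\sum_i\operatorname{Var}f_i.$$

Use the notation of step 2 of Appendix A for this single block, so that $\pi(t)=\nu_{s(t)}$. For $f_i=d_i/s_i(t)$, we have $\sum_i\operatorname{Var}f_i=I$, and (11) gives

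$$I^2=\operatorname{Cov}(F,H)^2\le\sqrt R\,I\operatorname{Var}H.$$

Integrating $I\le\sqrt R\operatorname{Var}H$ twice yields $\sum_i\mathrm{KL}(s_i\|q_i)\le\sqrt R\,\mathrm{KL}(\nu_s\|\nu_q)$.

Let $\mu$ be any law with marginals $s$. Since $\log(\nu_s/\nu_q)$ is a sum of one-site functions,

$$\mathrm{KL}(\mu\|\nu_q)=\mathrm{KL}(\mu\|\nu_s)+\mathrm{KL}(\nu_s\|\nu_q).$$

Hence $\sum_i\mathrm{KL}(\mu_i\|q_i)\le\sqrt R\,\mathrm{KL}(\mu\|\nu_q)$. By continuity, this holds for every law $\mu$ on $S$. As $\ell(q)<\infty$, the law $P(\cdot|u)$ is almost surely carried by $S$. Taking expectations proves the claim.

**2) Parts (a) and (b).** The chain $\nu_q$ starts from $q_1$, and its transitions depend only on the variables read by the corresponding factors of $\rho_q$. Conditional laws minimize the cross-entropy, so $\Lambda(\rho_q)\le\Lambda(\nu_q)$. Part (a) follows from (6) and step 1.

Under (Hyp. 1), $\sum_{t<T}\delta(q^t)\le\log Q+T\varepsilon$. This gives the first bound of (b). Part (a) also gives

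$$e(q^{t+1})\le e(q^t)-\delta(q^t)+\varepsilon\le(1-1/R)\,e(q^t)+\Delta(p)/\sqrt R+\varepsilon,$$

and the second bound follows by iteration.

**3) Stability of the corrector.** For a block with one-label ratios at most $M$, we claim that

$$\operatorname{osc}\log\frac{m_{B,i}^{\,s}}{m_{B,i}^{\,q}}\le8M^2|B|^{3/2}\Big(\sum_{j\in B}\mathrm{KL}(s_j\|q_j)\Big)^{1/2},\tag{14}$$

where the superscript indicates the marginals used in (3).

First let $s$ and $q$ be positive, and follow the segment $s(t)$. The derivative of $\log m_{B,i}(b)$ is $E[H'\mid y_i=b]$, where $H'=\sum_{j\ne i}g_j$. Given $y_i=b$, the other labels have density at most $M^2$ with respect to their marginal law. Thus $|E[H'\mid y_i=b]-EH'|\le M\sqrt{\operatorname{Var}H'}$. By (12), the oscillation of the derivative is at most

$$2M\sqrt{|B|V}\le2M^2|B|^{3/2}\sqrt I.$$

Let $\chi=\sum_{j,b}d_j(b)^2/(s_j(b)+q_j(b))$, with $0/0=0$. Then $I\le\chi/\min(t,1-t)$, so $\int_0^1\sqrt I\,dt\le2\sqrt{2\chi}$. The resulting bound in terms of $\chi$ extends to all $s$ and $q$ by continuity. Finally,

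$$\chi\le2\sum_j\|\sqrt{s_j}-\sqrt{q_j}\|_2^2\le2\sum_j\mathrm{KL}(s_j\|q_j),$$

which proves (14).

**4) Part (c).** Let an ideal in-place epoch turn $q$ into $q'$. Put $D_i=E\,\mathrm{KL}(q_i'\|q_i)$ and $D=\frac1n\sum_iD_i=\ell(q)-\ell(q')$.

When site $i$ is visited, it could apply (3) to the current context. Its own entry is still $q_i$, but $r_i$ has become some $\tilde r_i$. This changes $\log q_i^+$ by at most $L^{-1}\operatorname{osc}\log(\tilde r_i/r_i)$, and the ideal module does at least as well. By (6), (14) and Jensen's inequality, any field covered by the lemma with one-label ratios at most $M$ satisfies

$$\Lambda(\nu_q)\le\Lambda(p)+LD+\frac{8M^2}{n}\sum_i\sum_{B\ni i}|B|^{3/2}\Big(\sum_{j\in B,\ j<i}D_j\Big)^{1/2}.\tag{15}$$

On a chain, move row and column factors of each $\psi_B$ into the $\varphi_i$, so that its first row and column equal $1$. Its one-label ratios are then odds ratios, and we may take $M=R$. Only the block $\{i-1,i\}$ contributes at site $i$, so the last term of (15) is at most $23R^2\sqrt D$. Over $T$ epochs, the values of $D$ sum to at most $\log Q$. Averaging proves (c). ∎

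**5) The proposition.** Use labels $\pm1$ and uniform vectors $q_i$. Let

$$P(y|u)\propto\exp\Big(J\sum_iy_iy_{i+1}+\beta\sum_ix_iy_i\Big),\qquad e^{4J}=R,$$

where $x$ is a function of $u$ with a symmetric law. At $\beta=0$, the covariance of the labels is $C=(\theta^{|i-j|})$. Hence $E[Y_i|u]=\beta(Cx)_i+o(\beta)$, and $|E[Y_i|u]|\le|\beta|\sum_j|x_j|$. As $\beta\to0$, dominated convergence gives

$$\frac{2n}{\beta^2}e(q)\to\sum_iE(Cx)_i^2,\qquad\frac{2n}{\beta^2}\delta(q)\to\sum_iE\Big[E\big((Cx)_i\mid u_{W_i}\big)^2\Big].$$

• Let the $u_i$ be independent uniform signs, let every $x_i$ equal their product, and take $n>2h+1$. Each window is independent of $x$, so $\delta(q)=0$. Let $p$ be the field with $\beta=0$. Then $2n\Delta(p)/\beta^2\to\mathbf 1^TC\mathbf 1$, and

$$A_1\ge\frac{\|C\mathbf 1\|^2}{\mathbf 1^TC\mathbf 1}\ge\frac{\mathbf 1^TC\mathbf 1}{n}\longrightarrow\sqrt R\qquad(n\to\infty).$$

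• Now let $x_i=u_i=Z/\sqrt R+z_i$. Here $Z$ is standard normal, and $z$ is an independent centred stationary Gaussian sequence whose spectral measure is the uniform probability on $[\pi/2,3\pi/2]$. Take $p=P(\cdot|u)$, so that $\Delta(p)=0$.

Far from both ends, $(Cx)_i$ tends in $L^2$ to $Z+\sum_{j\in\mathbb Z}\theta^{|i-j|}z_j$, whose variance is at least $1$. On the spectrum of $z$, the transfer function satisfies

$$\frac{1-\theta^2}{1-2\theta\cos\omega+\theta^2}\le1-\theta^2\le\frac4{\sqrt R}.$$

The limit therefore has covariance at most $5/\sqrt R$ in absolute value with each $u_j$. The covariance matrix of a window dominates that of the corresponding $z_j$, whose least eigenvalue $c>0$ depends only on $h$. The conditional mean given the window thus has variance at most $25(2h+1)/(cR)$. All terms of the two sums are bounded uniformly in $i$ and $n$, so the ends are negligible as $n\to\infty$. Hence $A_2\ge cR/(25(2h+1))$. ∎

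## Appendix C: Proof of the theorem in section 4.2

Take as blocks the bridges and the maximal 2-connected subgraphs of $G$. They form a block forest, and two sites share a block exactly when they are adjacent or lie on a common cycle [16]. Condition (ii) thus says that $B\subset W_i$ whenever $i\in B$.

**1) Under (ii), a local field approximates $P$.** Each clique with at least two sites lies in a block. Root each tree at a site, and let $o(B)$ be the site of $B$ nearest to the root. Summing out terminal blocks one at a time gives

$$P(u,y)=\prod_{i\text{ root}}P_i(y_i)\prod_BK_B\big(y_{B\setminus o(B)}\mid y_{o(B)}\big)\prod_ik_i(u_i|y_i),$$

where the $K_B$ are probability kernels and the $k_i$ are emission densities.

For $\lambda>0$, let $N(b,c)=(\mathbf 1_{b=c}+\lambda/Q)/(1+\lambda)$. Apply this doubly stochastic matrix to every label argument of every factor. The factors remain probability kernels, so they define a law $\tilde P$. There are at most $3n$ label arguments, whence $\tilde P\ge(1+\lambda)^{-3n}P$ and $\mathrm{KL}(P\|\tilde P)\le3n\lambda$.

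Let $p=\tilde P(\cdot|u)$. Its factors are almost surely positive, and it is a local field with $M=1+Q/\lambda$. The chain rule gives $\Delta(p)\le3\lambda$.

**2) The bounds, and (ii) implies (i).** Marginalization does not increase divergence, so (6) gives

$$E\,\mathrm{KL}(\gamma_j\|q_j)\le n\Delta(\nu_q)\le n\big(3\lambda+2w(1+Q/\lambda)\,\delta(q)\big).$$

Taking the infimum over $\lambda$ proves (7), since $2\sqrt6<5$.

• For the simultaneous schedule, some $t<T$ has $\delta(q^t)\le\log Q/T$, and the loss at site $j$ does not increase afterwards. With $x=w\log Q/T$, we obtain the bound $n(2x+5\sqrt{Qx})$. This is at most $6n\sqrt{Qx}$ if $x\le Q/4$. Otherwise $6n\sqrt{Qx}$ exceeds the trivial bound $\log Q$.

• For the in-place schedule, some epoch has $D\le\log Q/T$. Since $\sum_B|B|\le2n$, inequality (15) and the same monotonicity give

$$E\,\mathrm{KL}(\gamma_j\|q_j^T)\le n\Big(3\lambda+2wM\frac{\log Q}T+16M^2w^{3/2}\sqrt{\frac{n\log Q}{T}}\Big).$$

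Take $\lambda=\alpha/(6n)$. Then $M=1+6nQ/\alpha$, and a polynomial value of $T$ makes the right side less than $\alpha$.

**3) (i) implies (ii).** Suppose that $i$ and $j$ share a block and that $j\notin W_i$. We construct a field with three properties: $u_j$ is the only non-constant residue, $\gamma_k$ is constant for $k\ne i,j$, and $\gamma_i$ is not constant.

This suffices. An ideal output at site $k$ is a conditional expectation of $\gamma_k$, so it is constant for $k\ne i,j$. By induction, all inputs of site $i$ are constant under either schedule. Thus $q_i^t=q_i^0$ for all $t$, and $e(q^t)$ stays bounded away from $0$.

Choose an edge $ij$ if there is one, and otherwise a cycle through $i$ and $j$. Give every site a positive law $\mu_k$. On the chosen edge or cycle, choose these laws and functions $\sigma_k(y_k)$ so that, under $\mu_k$:

- $\sigma_i$ and $\sigma_j$ are uniform on $\{-1,0,1\}$;
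- every other $\sigma_k$ is uniform on $\{-1,1\}$.

This is possible because $Q\ge3$. For $0<\tau<1$, let

$$P(y)\propto\prod_k\mu_k(y_k)\prod_{kl\text{ chosen edge}}(1+\tau\sigma_k\sigma_l).$$

The remaining sites are independent of the chosen ones.

• For an edge, take $u_j=\sigma_j$. The three properties are immediate.

• For a cycle of length $c$, take $u_j=|\sigma_j|$. Given $u_j$, the law of $\sigma$ is invariant under a global change of sign. Each other $\sigma_k$ with $k\ne i$ is therefore uniform, and $\gamma_k=\mu_k$ for $k\ne i,j$. Now expand the product over edges and average over the signs. Only the empty set and the whole cycle survive, leaving the weight $1+\tau^c|\sigma_i||\sigma_j|$. Hence

$$P(\sigma_i=0\mid u_j)=\frac1{3+2\tau^cu_j},$$

which is not constant. ∎

## Appendix D: Proof of the theorem in section 4.3

Write $u_{\le m}=(u_1,\dots,u_{\min(m,n)})$, and let $F_i=P(Y_i=\cdot\mid u_{\le i})$ be the forward filter. We use induction along the order of the updates.

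At epoch $t$, all inputs of site $i$ are functions of $u_{\le i+th}$. By (1), it suffices to show that they determine $P(Y_i=\cdot\mid u_{\le i+th})$. If $t\ge2$ and $i+h>n$, this vector is the input $q_i^{t-1}$. We exclude this case below.

**1) For $i\ge2$, the inputs determine $F_{i-1}$.**

• Let $t=1$. Then $q_{i-1}^1(b)$ is proportional to $F_{i-1}(b)$ times the likelihood of $u_i,\dots,u_{\min(n,i-1+h)}$ given $Y_{i-1}=b$. This likelihood depends only on the window. It is almost surely positive because the transitions are positive, so it can be divided out.

• Let $t\ge2$. The new output $q_{i-1}^t$ and the old output $q_{i+h-1}^{t-1}$ are both conditional on $u_{\le i-1+th}$. They are therefore the marginals of the conditional law of $(Y_{i-1},Y_{i+h-1})$, which is proportional to

$$F_{i-1}(b)\,K(b,c)\,v(c).$$

Here $K(b,c)$ is the density of $(u_i,\dots,u_{i+h-2},\,Y_{i+h-1}=c)$ given $Y_{i-1}=b$, and $v$ is the likelihood of the remaining residues in $u_{\le i-1+th}$. The matrix $K$ is almost surely positive and depends only on the window. By the scaling property, $K$ and the two marginals determine $F_{i-1}$.

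**2) The inputs determine the required law.** The window and $F_{i-1}$, or the initial law when $i=1$, determine the law of $(Y_i,\dots,Y_{\min(n,i+h)})$ given $u_{\le i+h}$. This settles $t=1$. For $t\ge2$, the input $q_{i+h}^{t-1}$ is conditional on $u_{\le i+th}$. The Markov property gives the usual backward smoothing formula

$$P(Y_i=\cdot\mid u_{\le i+th})=\sum_cP\big(Y_i=\cdot\mid Y_{i+h}=c,\ u_{\le i+h}\big)\,q_{i+h}^{t-1}(c),$$

whose right side is a function of the inputs. ∎
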